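# Minimax rates for treatment contrasts in stratified multistage surveys with few clusters per stratum

Claude

*Autonomous unpublished manuscript*

*Running title:* Clusters per stratum and minimax rates

## Abstract

Many surveys form a large number of strata and sample two clusters in each, the fewest that permit unbiased variance estimation. We show that this choice limits the accuracy of the *point estimate* of an adjusted treatment contrast. Suppose that $q$ clusters are sampled per stratum, $m$ in all, and that the pooled outcome and treatment regressions have Hölder smoothness $s$ in $d$ covariates. The finite-population contrast is estimable at rate $m^{-1/2}$ if and only if $s/d$ is at least $1/2$ for $q=1$, $1/3$ for $q=2$, and $(\sqrt{41}-1)/20\approx0.270$ for $q=3$. The threshold $1/4$ for identically distributed observations is recovered from an explicit finite $q$ onward, five when $s\le1$. In these cases we also determine the minimax rate below the threshold, up to a logarithmic factor for $q=3$. For intermediate $q$ our bounds do not match. With $K$ covariate categories of comparable probability, the minimax rate is $m^{-1/2}+(K/m)^q$ for every $q$. Above the thresholds, explicit estimators agree to first order with the survey-weighted oracle and support ultimate-cluster intervals when $q\ge2$.

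*Keywords:* Cross-fitting; Finite population; Higher-order influence function; Jackknife; Minimax rate; Stratified multistage sampling.

## 1. Introduction

**Survey setting and inferential target.** A survey with a fixed budget of primary sampling units (PSUs) must decide how finely to stratify. For a mean, the classical advice is to stratify finely, keeping two PSUs per stratum if a variance estimate is wanted (Cochran, 1977). An adjusted contrast is a nonlinear function of the population distribution, and that advice need not carry over.

Karim (2026a) studies such contrasts in a model where each stratum has its own cluster law. The outcome regression and propensity score are defined under the pooled law. The target $\Psi_N$ is the census mean of the augmented inverse-probability-weighted (AIPW) score at these two functions. His limit theorem imposes the same nuisance rates whether a stratum contributes two PSUs or many. We ask whether the best possible estimator is also indifferent to this number.

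**Related work.** Karim (2026a) requires each nuisance error to be $o_p(m^{-1/4})$. Over a Hölder ball this needs $s>d/2$ (Stone, 1982). Karim (2026b) gives sufficient conditions, including a product rate, for one PSU per stratum. These are guarantees for particular estimators, and they leave the attainable accuracy undetermined.

For independent, identically distributed (i.i.d.) observations, $s\ge d/4$ is necessary for the root-$m$ rate (Robins et al., 2009). Higher-order influence functions (Robins et al., 2008) reach this threshold without smoothness of the covariate density (Liu et al., 2017). For $K$ categories of comparable probability, the plug-in bias is exponentially small in $m/K$ (Zeng et al., 2024, Proposition 2).

The closest idea comes from distribution testing. Garg et al. (2023) take a few observations from each of many distributions and test whether their average is uniform. One observation per distribution is inadequate, while two recover the i.i.d. sample complexity at fixed accuracy; see also De Palma et al. (2025).

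**Contribution and scope.** For treatment contrasts, neither two nor three PSUs per stratum recover the i.i.d. threshold. Table 1 gives the rates.

**Table 1.** The minimax risk has order $m^{-1/2}+m^{-\gamma}$, up to a logarithm when $q=3$. Here $\alpha=s/d$, and $q_*$ is defined in Section 2 ($q_*=5$ if $s\le1$).

| PSUs per stratum | exponent $\gamma$ | root-$m$ rate if and only if |
|---|---|---|
| $1$ | $2\alpha/(1+2\alpha)$ | $\alpha\ge1/2$ |
| $2$ | $2\alpha/(1+\alpha)$ | $\alpha\ge1/3$ |
| $3$ | $2\alpha(1+3\alpha)/\{(1+\alpha)(1+2\alpha)\}$ | $\alpha\ge(\sqrt{41}-1)/20$ |
| $\ge q_*$ | $2\alpha$ | $\alpha\ge1/4$ |

The lower bounds use moment matching (Lepski et al., 1999) and the familiar fact that $q$ draws from a random law reveal only its first $q$ moments (see Rabani et al., 2014). The new step is a telescoping identity. It accumulates an unobservable moment over many strata while keeping the pooled regressions smooth. Three PSUs require a construction on two spatial scales.

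The estimators build on the generalized jackknife (Schucany et al., 1971), double cross-fitting (Newey and Robins, 2018), the second-order correction of Liu et al. (2017), and local contrasts that cancel polynomials (Wang et al., 2008; Hou and Li, 2026). We add a within-stratum swap that lets three folds supply both the nuisance fits and their correction.

**Practical implications and assessment.** Within-stratum replication is a resource for removing bias as well as for estimating variance. Our assessment of it is theoretical and worst-case; we report no simulation or data analysis.

Section 2 defines the model and estimators, Section 3 states the results, and Section 4 discusses them. The supplement (S1) contains all proofs.

## 2. Framework, target, and estimator

We use the many-strata model of Karim (2026a), allowing also one PSU per stratum. Expectations average over both population generation and sampling.

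**Population generation.** Stratum $h=1,\dots,H$ contains $M_h$ PSUs drawn independently from a cluster law $P_h$, and strata are independent. Put $M=\sum_hM_h$ and $\rho_h=M_h/M$. A PSU holds units $O=(C,A,Y)$, comprising covariates, a binary treatment and an outcome, with arbitrary dependence among them. If $\mu_h(f)$ is the expected PSU total of $f$ under $P_h$, the pooled unit law is
$$P_0f=\bar n^{-1}\sum_h\rho_h\mu_h(f),\qquad \bar n=\sum_h\rho_h\mu_h(1).$$

**Sample selection.** In each stratum, $q$ PSUs are drawn by simple random sampling without replacement and labelled $v=1,\dots,q$ in random order. The number $q$ is fixed and $m=qH\to\infty$. Units are subsampled independently across PSUs, by a rule depending only on the PSU and its stratum, with known conditional inclusion probabilities $\pi_i$.

**The resulting sample.** Represent sampled PSU $(h,v)$ and fold $v$ by the measures
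$$\nu_{hv}=H\rho_h\sum_{i\in(h,v)}\pi_i^{-1}\delta_{O_i},\qquad \nu_v=H^{-1}\sum_h\nu_{hv}.$$
The $\nu_{hv}$ are independent, with a law that does not depend on $v$. Every fold has mean $\nu_0=\bar nP_0$. With $\bar\nu=q^{-1}\sum_v\nu_v$, the Hájek average is $\mathbb P_n^wf=\bar\nu f/\bar\nu1$.

**Standing conditions.** For fixed constants:

1. PSU sizes lie in $[1,n_{\max}]$, and $\pi_i\ge\delta_2>0$;
2. $\rho_h\le C_w/H$, and $q/M_h\le\bar f<1$;
3. $Y\in[0,1]$, and $g_0(C)=P_0(A=1\mid C)\in[\delta,1-\delta]$, where $0<\delta<1/2$.

Thus each $\nu_{hv}$ has at most $n_{\max}$ atoms and bounded mass.

**Regularity conditions.** Let $Q_0(A,C)=\mathbb E_{P_0}(Y\mid A,C)$. We consider two models, each restricting only the pooled law. The norm $\|f\|_s$ is the maximum of the suprema of the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

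**Condition 1 (Smooth regressions).** Under $P_0$, $C\in[0,1]^d$ has a density in $[1/2,2]$. The functions $g_0$, $Q_0(0,\cdot)$ and $Q_0(1,\cdot)$ have $\|\cdot\|_s\le B$, for fixed $s>0$ and $B\ge1$.

**Condition 2 (Many categories).** $C$ takes $K\le H$ values, each with $P_0$-probability in $[1/(2K),2/K]$. For convenience, $K$ is a multiple of four.

Under Condition 1 put
$$\alpha=s/d,\qquad p=\binom{\lceil s\rceil-1+d}{d},\qquad q_*=2p+3.$$
Constants in $\lesssim$ and $\asymp$ depend only on $q$ and the fixed model constants. All bounds are for sufficiently large $H$.

**Estimator and target.** The oracle score is
$$\varphi_0(O)=\Big\{\frac A{g_0(C)}-\frac{1-A}{1-g_0(C)}\Big\}\{Y-Q_0(A,C)\}+Q_0(1,C)-Q_0(0,C).$$
The target $\Psi_N$ is its average over all population units, and $\Psi=P_0\varphi_0$. Define
$$\mathcal R_q(m)=\inf_{\hat\psi}\sup\mathbb E|\hat\psi-\Psi_N|.$$
Estimators may use the sampled units, their weights, and their PSU and stratum labels. The supremum is over stratum laws and subsampling rules in the model. In this definition the $M_h$ share any common value allowed by the standing conditions. Our upper bounds also hold for unequal $M_h$.

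Write $a=1/g_0$ and $b=Q_0(1,\cdot)$. We first estimate $\vartheta=\nu_0b$.

**1. Partition.** Divide $[0,1]^d$ into $k\le H$ equal cubes $I$, with $k$ a power of $2^d$. Let $e_I(C)\in\mathbb R^p$ list the monomials of degree less than $s$ in the coordinates that map $I$ onto $[0,1]^d$, with $e_I=0$ off $I$. Under Condition 2, the cells are the $k=K$ categories and $e_I$ is an indicator. For a measure $\nu$, set
$$x_I(\nu)=(U_I,V_I,G_I)=k\big(\nu e_I,\ \nu(AYe_I),\ \nu(Ae_Ie_I^\top)\big).$$

**2. Fit.** All possible $x_I(\nu_0)$ lie in a fixed compact subset of $\{G\succ0\}$. Choose a smooth function $\Omega(x)$, compactly supported in $\{G\succ0\}$, that equals $G^{-1}$ near this set. Define
$$a_k(\nu)=\sum_Ie_I^\top\Omega(x_I)U_I,\quad b_k(\nu)=\sum_Ie_I^\top\Omega(x_I)V_I,\quad F_k(\nu)=\frac1k\sum_IU_I^\top\Omega(x_I)V_I.$$

**3. Correct.** Let $c_{rj}=(-1)^{r-j}j^r/\{j!(r-j)!\}$. Use one of three estimators.

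*Jackknife estimator (any $q$).*
$$\hat\vartheta_{\rm jack}(k)=\sum_{j=1}^qc_{qj}F_k\{(\nu_1+\dots+\nu_j)/j\}.$$

*Swap estimator ($q\ge3$).* Take $k_0\asymp H^{1/(1+\alpha)}$ and $k\ge k_0$. Fit $\hat a=a_{k_0}(\nu_1)$ and $\hat b=b_{k_0}(\nu_2)$. For $v\ge3$, let $\hat a^{hv}$ be $\hat a$ refitted with PSU $(h,v)$ in place of $(h,1)$. Let $\hat b^{hv}$ be $\hat b$ refitted with $(h,v)$ in place of $(h,2)$. On the $k$-cube partition put $x_{Iv}=x_I(\nu_v)$ and
$$\hat\xi_{Iv}=\frac kH\sum_h\nu_{h1}\{(1-A\hat a^{hv})e_I\},\qquad \hat\zeta_{Iv}=\frac kH\sum_h\nu_{h2}\{A(Y-\hat b^{hv})e_I\}.$$
With $[j]$ denoting an average over $v=3,\dots,j+2$,
$$\hat\vartheta_{\rm swap}=\nu_3\{\hat b+A\hat a(Y-\hat b)\}+\sum_{j=1}^{q-2}\frac{c_{q-2,j}}k\sum_I\hat\xi_{I[j]}^\top\Omega(x_{I[j]})\hat\zeta_{I[j]}.\tag{1}$$

*Determinant estimator ($q\ge q_*$).* Let $J$ be the dyadic parent of $I$, and define
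$$\Xi_I(\nu)=(\det G_J)U_I-k\nu(Ae_Ie_J^\top)\operatorname{adj}(G_J)U_J.$$
Define $\Xi_I'$ with $V$ in place of $U$. Both are homogeneous polynomials of degree $p+1$ in $(x_I,x_J)$. Let $\hat\Xi_I$ be the symmetric multilinear form of $\Xi_I$ evaluated on folds $1,\dots,p+1$. Obtain $\hat\Xi'_I$ in the same way from folds $p+2,\dots,2p+2$. From fold $q_*$ compute $\hat W_I=\{\det\Omega(x_J)\}^2\Omega(x_I)$. For $k_1\asymp H^{1/2}$ and $k_1<k_2\le H$, set
$$\hat\vartheta_{\rm det}=\hat\vartheta_{\rm jack}(k_1)+\sum_{k_1<k\le k_2}T_k,\qquad T_k=\frac1k\sum_I\hat\Xi_I^\top\hat W_I\hat\Xi'_I,$$
where $k$ runs over powers of $2^d$.

**4. Estimate.** Average the chosen estimator over all orderings of the folds. Subtract its control-arm counterpart, obtained by replacing $A$ with $1-A$. Divide by $\bar\nu1$ and clip to $[-2,2]$ to obtain $\hat\psi$. An empty sample gives $\hat\psi=0$.

**5. Infer.** For $q\ge2$, form a fitted score $\hat\varphi$ from the Step 2 fits on $\bar\nu$ in both arms, with $k\asymp H^{1/2}$ or $k=K$. The ultimate-cluster variance estimator is
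$$\widehat{\rm se}^2=\frac q{q-1}\sum_{h,v}(z_{hv}-\bar z_h)^2,\qquad z_{hv}=\frac{\nu_{hv}(\hat\varphi-\mathbb P_n^w\hat\varphi)}{m\,\bar\nu1},$$
where $\bar z_h$ is the stratum mean. Write $\widehat{\rm se}_0$ for the version computed from $\varphi_0$.

## 3. Main results

Define the strictly increasing exponents
$$\gamma_1=\frac{2\alpha}{1+2\alpha},\qquad \gamma_q=\frac{2\alpha(q-2+q\alpha)}{(1+\alpha)(q-2+2\alpha)}\quad(q\ge2).$$

**Theorem 1 (Smooth regressions).** Assume the standing conditions and Condition 1.

*One or two PSUs.* For $q=1,2$, $\ \mathcal R_q(m)\asymp m^{-1/2}+m^{-\gamma_q}$.

*Three PSUs.*
$$m^{-1/2}+m^{-\gamma_3}(\log m)^{-1/(1+2\alpha)}\lesssim\mathcal R_3(m)\lesssim m^{-1/2}+m^{-\gamma_3}.$$

*Four or more PSUs.* For $q\ge4$,
$$m^{-1/2}+m^{-2\alpha}\lesssim\mathcal R_q(m)\lesssim m^{-1/2}+m^{-\gamma_q}.$$
For $q\ge q_*$, $\ \mathcal R_q(m)\asymp m^{-1/2}+m^{-2\alpha}$.

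In particular, the thresholds in Table 1 are necessary and sufficient for $\mathcal R_q(m)=O(m^{-1/2})$.

With categorical covariates, every additional PSU per stratum improves the exponent.

**Theorem 2 (Many categories).** Under the standing conditions and Condition 2, for every fixed $q\ge1$,
$$\mathcal R_q(m)\asymp m^{-1/2}+(K/m)^q.$$
The root-$m$ rate is therefore attainable if and only if $K=O(m^{1-1/(2q)})$.

*Proof.* Section S1.4 proves both theorems from Lemmas 1–8.

*What this means for an analyst.* Take Lipschitz regressions in four covariates. One, two, three and five PSUs per stratum give the rates $m^{-1/3}$, $m^{-2/5}$, $m^{-7/15}$ (up to a logarithm) and $m^{-1/2}$. No choice of learner, fold rule or targeting step improves them in the worst case. With one PSU, $m^{-\gamma_1}$ is exactly the product of the two optimal nuisance rates, so higher-order correction cannot improve on the product rate.

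**Corollary 1 (Oracle equivalence and conservative inference).** Under Condition 1, suppose that $\gamma_q>1/2$, or that $q\ge q_*$ and $\alpha>1/4$. Alternatively, under Condition 2, suppose that $K=o(m^{1-1/(2q)})$. Then an estimator of Section 2 satisfies
$$\hat\psi=\mathbb P_n^w\varphi_0+o_p(m^{-1/2}),\qquad\text{and, for }q\ge2,\quad\widehat{\rm se}=\widehat{\rm se}_0+o_p(m^{-1/2}).$$

*Proof.* See Section S1.4.

For $q\ge2$, Karim (2026a) proves under his design conditions that
$$(\mathbb P_n^w\varphi_0-\Psi_N)/\sigma_{m,\rm wor}\xrightarrow{d}\mathcal N(0,1),\qquad \widehat{\rm se}_0/\sigma_m\xrightarrow{p}1,\qquad\sigma_{m,\rm wor}\le\sigma_m.$$
Here $\sigma_{m,\rm wor}^2$ and $\sigma_m^2$ are the without- and with-replacement design variances, which those conditions require to have order $1/m$. Corollary 1 transfers these conclusions to $\hat\psi$ and $\widehat{\rm se}$. With two PSUs per stratum, conservative Wald inference thus extends from $s>d/2$ to $s>d/3$.

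**Structure of the proof.** Lemma 1 shows that $r$ folds cancel $r-1$ orders of bias. Lemmas 2–4 apply it to the three estimators. Lemma 5 turns a polynomial identity between priors into a lower bound, and Lemmas 6–8 supply the identities.

## 4. Discussion

**Main contribution.** In the stratified-mixture model, the number of PSUs per stratum enters the minimax exponent. The common choice of two is strictly worse than three whenever $s<d/3$.

**Implications for practice.** An i.i.d. sample from the pooled cluster law can be grouped into identical strata of $q_*$ PSUs. For $d/4\le s<d/3$, it therefore has a better worst-case rate than a two-per-stratum sample of the same size. For a mean, by contrast, proportional stratification cannot increase the with-replacement variance.

**Limitations and future work.**

*Remaining gaps.* We have not determined the rate under Condition 1 for $4\le q<q_*$. For $s\le1$ this leaves only $q=4$, whose threshold lies between $1/4$ and $(2\sqrt2-1)/7\approx0.261$. The logarithm at $q=3$ is also unresolved.

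*Model assumptions.* The lower bounds use strata that differ strongly in their covariate distributions and regressions. For $q\ge2$ they also use a rough pooled covariate density. They do not cover models in which all strata share their regressions, or in which covariates are known for the whole population.

*Implementation.* The estimators use the model constants, including a common smoothness $s$. Adaptation and finite-sample behaviour remain to be studied.

# Supplementary Materials

## S1. Proofs

### S1.1 Preliminaries

**Projections.** For functions of $C$, put $\langle f,f'\rangle=\nu_0(Aff')$. Then $\nu_0f=\langle a,f\rangle$, $\nu_0(AYf)=\langle b,f\rangle$ and $\vartheta=\langle a,b\rangle$. Hence $a_k:=a_k(\nu_0)$ and $b_k:=b_k(\nu_0)$ are the orthogonal projections of $a$ and $b$ onto the span of the $e_I$. The projection is bounded in supremum norm because $G_I(\nu_0)^{-1}$ is bounded. Taylor approximation on each cube gives
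$$\|a-a_k\|_\infty+\|b-b_k\|_\infty\lesssim k^{-\alpha},\qquad \vartheta-F_k(\nu_0)=\langle a-a_k,b-b_k\rangle=O(k^{-2\alpha}).\tag{S1}$$
Under Condition 2 these errors are zero.

For $\tilde a,\tilde b$ in that span, put $\xi_I=k\nu_0\{(1-A\tilde a)e_I\}$ and $\zeta_I=k\nu_0\{A(Y-\tilde b)e_I\}$. Then $|\xi_I|\lesssim\|a-\tilde a\|_\infty$, $|\zeta_I|\lesssim\|b-\tilde b\|_\infty$, and
$$k^{-1}\sum_I\xi_I^\top G_I(\nu_0)^{-1}\zeta_I=\langle a_k-\tilde a,b_k-\tilde b\rangle.\tag{S2}$$

**The two targets.** The population total of $\varphi_0-\Psi$ has mean zero and is a sum of $M$ independent bounded PSU totals. There are at least $M$ units, so
$$\mathbb E|\Psi_N-\Psi|\lesssim M^{-1/2}\le m^{-1/2}.\tag{S3}$$

**Replacing one PSU.** Let $\Delta T$ be the change in a statistic when one $\nu_{hv}$ is replaced by an independent copy. The Efron–Stein inequality states that $\operatorname{Var}T\le\frac12\sum_{h,v}\mathbb E(\Delta T)^2$. A replacement changes $x_I(\nu_v)$ in at most $2n_{\max}$ cubes, by $O(k/H)$ in each.

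When $k\le H^{1-c}$ for a fixed $c>0$, call a sample *regular* if
$$|x_I(\nu_v)-x_I(\nu_0)|\le(k/H)^{1/2}\log H$$
for every fold and every cube of the $k$-cube and coarser partitions. By Bernstein's inequality, irregularity has probability smaller than any power of $1/H$. The jackknife and swap estimators are always $O(H^2)$. In their Efron–Stein bounds we may therefore assume that the sample is regular before and after replacement.

Let $\varphi_1=b+Aa(Y-b)$, so that $\nu_0\varphi_1=\vartheta$. Call $\hat\vartheta$ *linearizable* if
$$\operatorname{Var}\Big(\hat\vartheta-\sum_vl_v\nu_v\varphi_1\Big)=o(1/H)$$
uniformly over the model, for constants $l_v$ summing to one. This implies $\operatorname{Var}\hat\vartheta\lesssim1/H$.

**Lemma 1 (Extrapolation across folds).** Let $X_{hv}$, $h\le H$, $v\le r$, be independent vectors of fixed dimension whose laws do not depend on $v$. Suppose that $|X_{hv}|\lesssim\lambda\le1$ and $\sum_h\mathbb E|X_{h1}|\lesssim1$. Put $S_j=j^{-1}\sum_{v\le j}\sum_hX_{hv}$ and $\mu=\mathbb ES_1$. Then $\mathbb E|S_j-\mu|^{2i}\lesssim\lambda^i$ for each fixed integer $i\ge1$. If $f$ is smooth and its derivatives through order $2r$ are bounded by a fixed polynomial, then
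$$\Big|\sum_{j=1}^rc_{rj}\mathbb Ef(S_j)-f(\mu)\Big|\lesssim\lambda^r.$$

*Proof.* A joint cumulant of order $i\ge2$ of $S_j$ is $j^{1-i}$ times that of $S_1$. The latter is $O(\sum_h\mathbb E|X_{h1}|^i)=O(\lambda^{i-1})$. By the moment–cumulant formula, a central moment of order $n$ is a finite sum of terms $j^{-l}\tau$. Here $l\ge n/2$ is an integer, $|\tau|\lesssim\lambda^l$, and $\tau$ does not depend on $j$. This proves the moment bound.

Expand $f$ about $\mu$ through degree $2r-1$. The expected remainder is $O(\lambda^r)$ by Cauchy–Schwarz. The formula for an $r$th finite difference gives $\sum_jc_{rj}=1$ and $\sum_jc_{rj}j^{-l}=0$ for $1\le l<r$. Only $f(\mu)$ and terms with $l\ge r$ survive. ∎

### S1.2 Upper bounds

**Lemma 2 (Jackknife estimator).** For $k\le H$,
$$|\mathbb E\hat\vartheta_{\rm jack}(k)-F_k(\nu_0)|\lesssim(k/H)^q,\qquad\operatorname{Var}\hat\vartheta_{\rm jack}(k)\lesssim1/H.$$
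The estimator is linearizable if $k\le H^{1-c}$ and, under Condition 1, $k\to\infty$.

*Proof.* Apply Lemma 1 in each cube to $X_{hv}=x_I(\nu_{hv})/H$ with $\lambda=k/H$. Its hypothesis holds because $\sum_h\mathbb E|X_{h1}|\lesssim k\nu_0(I)\lesssim1$. This gives the bias. The function $U^\top\Omega(x)V$ is Lipschitz, so $|\Delta\hat\vartheta_{\rm jack}|\lesssim1/H$, which gives the variance.

Between two regular samples, the derivative of $F_k$ at $\nu$ in a direction $\nu'$ is
$$\nu'[b_k(\nu)+Aa_k(\nu)\{Y-b_k(\nu)\}].$$
By regularity and (S1), the integrand is $\varphi_1+o(1)$ uniformly. Hence $\Delta\{F_k(\nu)-\nu\varphi_1\}=o(1/H)$ for every fold average $\nu$. Since $\sum_jc_{qj}=1$, linearizability follows. ∎

**Lemma 3 (Swap estimator).** Under Condition 1, if $k_0\le k\le H^{1-c}$, then $\hat\vartheta_{\rm swap}$ is linearizable and
$$|\mathbb E\hat\vartheta_{\rm swap}-\vartheta|\lesssim k^{-2\alpha}+H^{-2\alpha/(1+\alpha)}(k/H)^{q-2}.$$

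*Proof. Bias.* Put $\lambda_0=k_0/H\asymp k_0^{-\alpha}$, $\tilde a=\mathbb E\hat a$ and $\tilde b=\mathbb E\hat b$. Lemma 1 with $r=1$ and (S1) give $\|\tilde a-a\|_\infty+\|\tilde b-b\|_\infty\lesssim\lambda_0$. Folds 1–3 are independent, so the first term of (1) has mean
$$\vartheta-\langle a-\tilde a,b-\tilde b\rangle.\tag{S4}$$

The fit $\hat a^{hv}$ does not involve $\nu_{h1}$, has the same law as $\hat a$, and satisfies $\|\hat a^{hv}-\hat a\|_\infty\lesssim\lambda_0$. Consequently
$$d_{hv}=\mathbb E(\hat a^{hv}\mid\nu_{hv})-\tilde a=\mathbb E(\hat a^{hv}-\hat a\mid\nu_{hv})$$
has mean zero and supremum norm $O(\lambda_0)$.

Let $\mathcal F$ be generated by folds $3,\dots,q$, and put $\nu_{h0}=\mathbb E\nu_{h1}$. With $\xi_I$ as in (S2),
$$\mathbb E(\hat\xi_{Iv}\mid\mathcal F)=\xi_I+\lambda_0\sum_hr_{hv},\qquad r_{hv}=-\frac{k}{H\lambda_0}\nu_{h0}(Ad_{hv}e_I).$$
The vector $r_{hv}$ is a centred function of $\nu_{hv}$, and $|r_{hv}|\lesssim(k/H)\nu_{h0}(I)$. In the same way, $\mathbb E(\hat\zeta_{Iv}\mid\mathcal F)=\zeta_I+\lambda_0\sum_hr'_{hv}$.

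Given $\mathcal F$, the $\hat\xi$ depend only on fold 1 and the $\hat\zeta$ only on fold 2. Their conditional means therefore multiply. Apply Lemma 1 to $(r_{hv},r'_{hv},x_I(\nu_{hv})/H)$ on the $q-2$ remaining folds, with $\lambda=k/H$ and
$$f(t,t',x)=(\xi_I/\lambda_0+t)^\top\Omega(x)(\zeta_I/\lambda_0+t').$$
By (S2), the second term of (1) has mean
$$\langle a_k-\tilde a,b_k-\tilde b\rangle+O\{\lambda_0^2(k/H)^{q-2}\}.$$
The partitions are nested. By orthogonality, adding (S4) leaves $\vartheta-\langle a-a_k,b-b_k\rangle$ plus the same error. Now use (S1).

*Linearizability.* Put $\eta=(k/H)^{1/2}\log H+\lambda_0\to0$. On a regular sample, $\|\hat a-a\|_\infty+\|\hat b-b\|_\infty\lesssim\eta$. For $k'\in\{k_0,k\}$, any cube $I$ of the $k'$-cube partition and any fold,
$$k'|\nu_v\{(1-A\hat a)e_I\}|+k'|\nu_v\{A(Y-\hat b)e_I\}|\lesssim\eta.\tag{S5}$$
Indeed, both vectors are linear in $x_I(\nu_v)$ with bounded coefficients, and both are $O(\eta)$ at $\nu_0$. Swapping changes the fits by $O(\lambda_0)$, so also $|\hat\xi_{Iv}|+|\hat\zeta_{Iv}|\lesssim\eta$.

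Consider the first term of (1) minus $\nu_3\varphi_1$. A replacement in fold 3 changes it by $O(\eta/H)$. A replacement in fold 1 or 2 changes the coefficients of one fit by $O(\lambda_0)$ on boundedly many coarse cubes. By (S5), the effect is $O(\lambda_0\eta/k_0)=O(\eta/H)$.

For the second term we claim that, for every $v\ge3$,
$$k^{-1}\sum_I\big(|\Delta\hat\xi_{Iv}|+|\Delta\hat\zeta_{Iv}|+|\Delta x_{Iv}|\big)\lesssim1/H.$$
The summands belonging to the replaced PSU's stratum contribute $O(1/H)$. Other summands change only after a replacement in fold 1 or 2. Their fits then change by $O(\lambda_0)$ on a common set of boundedly many coarse cubes. That set has fold mass $O(1/k_0)$, so they contribute $O(\lambda_0/k_0)=O(1/H)$. This proves the claim.

Every first derivative of $\xi^\top\Omega(x)\zeta$ contains a factor $\xi$ or $\zeta$, and is therefore $O(\eta)$. The second term thus changes by $O(\eta/H)$. Efron–Stein completes the proof. ∎

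**Lemma 4 (Determinant estimator).** Under Condition 1,
$$|\mathbb E\hat\vartheta_{\rm det}-\vartheta|\lesssim k_2^{-2\alpha}+H^{-1}\log H,\qquad\operatorname{Var}\hat\vartheta_{\rm det}\lesssim1/H.$$
The estimator is linearizable if $k_2=o(H)$.

*Proof.* Let $k'=k/2^d$. At $\nu_0$, the polynomials $\Xi_I$ and $\Xi'_I$ equal $\det G_J$ times the vectors $\xi_I$ and $\zeta_I$ of (S2), with $(\tilde a,\tilde b)=(a_{k'},b_{k'})$. They are therefore $O(k^{-\alpha})$.

The three factors in $T_k$ are independent. The outer two are unbiased by multilinearity. Lemma 1 gives $\mathbb E\hat W_I=(\det G_J)^{-2}G_I^{-1}+O(k/H)$, with the matrices evaluated at $\nu_0$. By (S2) and orthogonality,
$$\mathbb ET_k=F_k(\nu_0)-F_{k'}(\nu_0)+O(k^{1-2\alpha}/H).$$
The errors sum to $O(k_2^{-2\alpha}+H^{-1}\log H)$. Telescoping, Lemma 2 and (S1) give the bias.

Multilinearity and the moment bound of Lemma 1 give
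$$\mathbb E|\hat\Xi_I|^2+\mathbb E|\hat\Xi'_I|^2\lesssim k^{-2\alpha}+k/H.$$
Condition on the old and new versions of a replaced PSU. They determine boundedly many affected cubes. In each, one of the three factors changes by $O(k/H)$ in root mean square. The other two are independent of that change, and they include $\hat\Xi_I$ or $\hat\Xi'_I$. Hence $\mathbb E(\Delta T_k)^2\lesssim H^{-2}(k^{-2\alpha}+k/H)$, and
$$\sum_k\operatorname{sd}(T_k)\lesssim H^{-1/2}\{k_1^{-\alpha}+(k_2/H)^{1/2}\}.$$
Lemma 2 now gives both remaining assertions. ∎

### S1.3 Lower bounds

Here every PSU is a single, fully observed unit and $Y$ is binary.

**Stratum types.** A *type* is a triple $\tau=(u,y,z)$ of functions on $[0,1]^d$ with integral zero. Its law $P_\tau$ has the joint densities
$$\frac{1+z+y}4,\quad\frac{1+z-y}4,\quad\frac{1+z+2u}4,\quad\frac{1+z+2u}4$$
at $(A,Y)=(1,1),(1,0),(0,1),(0,0)$. All types below have $|u|,|y|\le\epsilon$ and $z\ge-\epsilon$ for a small constant $\epsilon$, so these densities are positive.

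Divide the covariate space into $k$ cubes and put $\lambda=k/H$. Assign $L\le1/\lambda$ strata to each cube, each with a type law rescaled to that cube. Any remaining strata receive type $(0,0,0)$ on the whole space.

In each cube's own coordinates, the pooled densities have the same form, with $(\bar u,\bar y,\bar z)=\lambda\sum_h(u_h,y_h,z_h)$ summed over the cube's strata. The pooled covariate density is $1+\bar z+\bar u$, and
$$\frac1{g_0}=2+\frac{2\bar u}{1+\bar z},\qquad Q_0(1,\cdot)=\frac12+\frac{\bar y}{2(1+\bar z)},\qquad Q_0(0,\cdot)=\frac12.$$
Since $\bar y$ integrates to zero,
$$\Psi=\frac1k\sum_I\Phi_I,\qquad\Phi=\frac12\int_{[0,1]^d}\frac{\bar u\bar y}{1+\bar z}.$$
For small enough $\epsilon$, Condition 1 and positivity hold whenever, in the original coordinates,
$$\|\bar z\|_\infty+\|\bar u/(1+\bar z)\|_s+\|\bar y/(1+\bar z)\|_s\lesssim\epsilon,\tag{S6}$$
with a constant free of $\epsilon$.

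Fix a nonzero smooth $\phi$, compactly supported in $(0,\frac12)\times(0,1)^{d-1}$, with $|\phi|\le1$ and $\int\phi=0$. Rescaled copies of $\phi$ with bounded coefficients sum to a function with $\|\cdot\|_s\lesssim k^\alpha$.

**Priors as polynomials.** Give each of finitely many types an indeterminate $X_\tau$. A monomial of degree $L$ is a multiset of types, assigned to a cube's strata in uniformly random order. A *prior* is a homogeneous polynomial with nonnegative coefficients summing to one. Extend $\Phi$ linearly from monomials to polynomials. Call $R=\sum_\tau r_\tau X_\tau$ *invisible* if $\sum_\tau r_\tau P_\tau^{\otimes q}=0$.

**Lemma 5 (Reduction).** Suppose that priors $\Pi_\pm$ of degree $L$ satisfy $\Pi_+-\Pi_-=\kappa RS$, where $\kappa>0$, $R$ is invisible and $S$ is a prior of degree $L-1$. Suppose that $|\Phi|\lesssim\lambda$ on their supports. Suppose also that using either prior independently in every cube gives a member of the model with probability $1-O(1/H)$. Then
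$$\mathcal R_q(m)\gtrsim m^{-1/2}+\kappa|\Phi(RS)|.$$

*Proof. The parametric term.* Take identical strata with uniform $C$, $g_0=Q_0(0,\cdot)=1/2$ and $Q_0(1,\cdot)=\theta$. Le Cam's two-point bound, at $\theta=1/2$ and $\theta=1/2+m^{-1/2}/4$, gives risk $\gtrsim m^{-1/2}$ for $\Psi$. By (S3), the same holds for $\Psi_N$ if $f=m/M$ is below a small constant.

For larger $f$, take $\theta=1/2$. Then $\varphi_0$ is a symmetric random sign. The unsampled units contribute to $\Psi_N$ a symmetric term independent of the data, with mean absolute value of order $\sqrt{M-m}/M=\{f(1-f)/m\}^{1/2}$. Hence $\mathcal R_q(m)\gtrsim m^{-1/2}$ in both cases.

*The second term.* A monomial induces the symmetrized product of its laws $P_\tau^{\otimes q}$ as the law of a cube's data. Under this linear map, $RS$ is sent to the symmetrization of a product containing the factor $\sum r_\tau P_\tau^{\otimes q}=0$. The two priors therefore give exactly the same law of the survey data.

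The two prior means of $\Psi$ differ by $\kappa\Phi(RS)$. Its prior standard deviations are $O(\lambda/\sqrt k)=O(H^{-1/2})$. Thus any estimator satisfies
$$\mathbb E_{\Pi_+}|\hat\psi-\Psi|+\mathbb E_{\Pi_-}|\hat\psi-\Psi|\ge\kappa|\Phi(RS)|-O(m^{-1/2}).$$
For the target $\Psi$ we may clip $\hat\psi$ to $[-1,1]$, so draws outside the model contribute $O(1/H)$. By (S3), $2\mathcal R_q(m)\ge\kappa|\Phi(RS)|-O(m^{-1/2})$. Combine this with the parametric bound. ∎

**Lemma 6 (One PSU).** Under Condition 1, $\mathcal R_1(m)\gtrsim m^{-1/2}+m^{-\gamma_1}$.

*Proof.* Take $k\asymp H^{1/(1+2\alpha)}$. Let $n$ be the largest integer with $L=4n^2+1\le1/\lambda$. Use the four types $(\epsilon t_1\phi,\epsilon t_2\phi,0)$, $t\in\{\pm1\}^2$. Since $P_\tau$ is affine in $\tau$, the form $R=\sum_tt_1t_2X_t$ is invisible. Put
$$W_1=\frac{X_{+-}}{X_{--}},\qquad W_2=\frac{X_{-+}}{X_{--}},\qquad W_3=\frac{X_{++}X_{--}}{X_{+-}X_{-+}}.$$
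Then $R=X_{--}\{(W_1-1)(W_2-1)+W_1W_2(W_3-1)\}$. Define
$$S=n^{-4}\Big(\prod_tX_t\Big)^{n^2}\sum_{0\le i,j<n}\ \sum_{0\le l<n^2}W_1^iW_2^jW_3^l.$$
All exponents of the $X_t$ are nonnegative, so $S$ is a prior.

The geometric sums telescope, and the absolute coefficients of $RS$ sum to at most $n^{-4}(4n^2+2n^2)=6/n^2$. Its signed coefficients sum to zero. Let $\Pi_\pm$ be its normalized positive and negative parts. Then $\Pi_+-\Pi_-=\kappa RS$ with $\kappa\ge n^2/3$.

Monomial $(i,j,l)$ of $S$ has $\sum t_1=2i$ and $\sum t_2=2j$. Since $\sum_tt_1t_2(2i+t_1)(2j+t_2)=4$, we get $\Phi(RS)=2\epsilon^2\lambda^2\int\phi^2$.

On the supports of $\Pi_\pm$, $\bar u$ and $\bar y$ are multiples of $\phi$ with absolute coefficients at most $2n\epsilon\lambda\le\epsilon\lambda^{1/2}\asymp\epsilon k^{-\alpha}$. Thus (S6) holds and $|\Phi|\lesssim\lambda$. Lemma 5 applies, with $\kappa\Phi(RS)\gtrsim\lambda\asymp m^{-\gamma_1}$. ∎

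**The telescoping identity.** Now let $q\ge2$. Let $\Gamma_+$ and $\Gamma_-$ be finitely supported laws of a function $Z\ge-1$ with $\int Z=0$. Suppose that $\mathbb EZ^{\otimes j}$ is the same under both for $j\le q-2$.

For $0<\beta\le\epsilon$ and $t\in\{\pm1\}^2$, let $X_{t,\pm}$ be the degree-one prior of the random type $(\beta t_1\phi,\beta t_2\phi,\epsilon Z)$ with $Z\sim\Gamma_\pm$. Then
$$R=\frac14\sum_tt_1t_2(X_{t,+}-X_{t,-})$$
is invisible. To see this, expand $P_\tau^{\otimes q}$ in $u$, $y$ and $z$. A term survives the sum over $t$ only if it has at least one $u$ factor and one $y$ factor. It then has at most $q-2$ factors $Z$, and cancels between $\Gamma_+$ and $\Gamma_-$.

Let $\ell\ge0$ be the largest integer with $L=4\ell+1\le1/\lambda$, so that $\ell+1\asymp1/\lambda$. Define
$$S_t=\frac1{\ell+1}\sum_{j=0}^\ell X_{t,+}^jX_{t,-}^{\ell-j},\qquad S=\prod_tS_t,\qquad\Pi_\pm=\frac14\sum_tX_{t,\pm t_1t_2}^{\ell+1}\prod_{t'\ne t}S_{t'}.$$
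Because $(\ell+1)(X_{t,+}-X_{t,-})S_t=X_{t,+}^{\ell+1}-X_{t,-}^{\ell+1}$,
$$\Pi_+-\Pi_-=(\ell+1)RS.$$

Under $S$, each $t$ occurs exactly $\ell$ times, so the $u$ and $y$ components cancel. Under $\Pi_\pm$, one stratum is left uncancelled. Hence $\bar u=\pm\beta\lambda\phi$ and $\bar y=\pm\beta\lambda\phi$. As $\bar z\ge-\epsilon$, we have $|\Phi|\lesssim\lambda^2$.

Let $D=1+\epsilon\lambda\sum_hZ_h\ge1-\epsilon$, summed over the $4\ell$ strata drawn from $S$. The separation in Lemma 5 is
$$\kappa\Phi(RS)=\frac{(\ell+1)\beta^2\lambda^2}2\,\mathbb E_S\int\phi^2\,(\mathbb E_{\Gamma_+}-\mathbb E_{\Gamma_-})\frac1{D+\epsilon\lambda Z}.\tag{S7}$$

**Lemma 7 (One scale).** Under Condition 1, $\mathcal R_2(m)\gtrsim m^{-1/2}+m^{-\gamma_2}$, and $\mathcal R_q(m)\gtrsim m^{-1/2}+m^{-2\alpha}$ for all $q\ge2$. Under Condition 2, $\mathcal R_q(m)\gtrsim m^{-1/2}+(K/m)^q$ for all $q\ge1$.

*Proof.* Let $q\ge2$. Let $\chi$ equal $1$ where the first coordinate is below $1/2$, and $-1$ elsewhere. Take $Z=i\chi/(q-1)$, where $i$ is $\operatorname{Bin}(q-1,1/2)$ conditioned to be even under $\Gamma_+$ and odd under $\Gamma_-$.

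The difference of the two expectations is a multiple of the $(q-1)$th finite difference in $i$, so moments through order $q-2$ agree. On the support of $\phi$, with $\lambda'=\epsilon\lambda/(q-1)$,
$$(\mathbb E_{\Gamma_+}-\mathbb E_{\Gamma_-})\frac1{D+\lambda'i}=\frac{2^{2-q}(q-1)!\,(\lambda')^{q-1}}{\prod_{i=0}^{q-1}(D+\lambda'i)}\asymp\lambda^{q-1}.$$
Thus (S7) has order $\beta^2\lambda^q$.

Here $|\bar z|\le\epsilon$, and $\bar z$ is constant on the support of $\phi$. So (S6) holds if $\beta\lambda k^\alpha\lesssim\epsilon$. For $q=2$, take $\beta=\epsilon$ and $k\asymp H^{1/(1+\alpha)}$, which gives separation $m^{-\gamma_2}$. For any $q\ge2$, take $k\asymp H$ and $\beta=\epsilon k^{-\alpha}$, which gives $m^{-2\alpha}$.

Under Condition 2, replace the cubes by $k=K/4$ groups of four categories, and integrals by averages. Take $\phi=(1,-1,0,0)$, $\chi=(1,1,-1,-1)$ and $\beta=\epsilon$. There is no smoothness constraint, and the separation has order $(K/m)^q$. For $q=1$, make the same substitution in Lemma 6. This requires $\lambda\le1/5$. If $\lambda>1/5$, use $L=1$ and $S=1$ with the same $R$, which gives a constant separation. ∎

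**Lemma 8 (Two scales).** Under Condition 1,
$$\mathcal R_3(m)\gtrsim m^{-1/2}+m^{-\gamma_3}(\log m)^{-1/(1+2\alpha)}.$$

*Proof.* Take $\beta=\epsilon$ and $k\asymp H^{1/(1+\alpha)}$, so that $\lambda k^\alpha\asymp1$. Divide the unit cube into $n\asymp(\lambda\log H)^{-1/(1+2\alpha)}$ equal subcubes. Then
$$\lambda n\log H\asymp n^{-2\alpha}\to0.$$
Let $\omega_j$ be a copy, rescaled to subcube $j$, of a fixed nonzero smooth bump with values in $[0,1]$ and support inside the unit cube. Put $\omega=\sum_j\omega_j$.

Under $\Gamma_-$ let $Z=0$. Under $\Gamma_+$ let $Z=n\omega_J-\omega$, with $J$ uniform on the subcubes. Both laws have mean zero, as required for $q=3$.

*Membership in the model.* Under any of $\Pi_\pm$ and $S$, condition on the number $L_+\le1/\lambda$ of a cube's strata that use $\Gamma_+$. The number $L_j$ choosing subcube $j$ is $\operatorname{Bin}(L_+,1/n)$, and
$$\bar z=\epsilon\lambda\sum_j(nL_j-L_+)\omega_j.$$
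There are $kn\le H$ subcubes in all, and $1/(\lambda n)\ge\log H$. Bernstein's inequality shows that, with probability $1-O(1/H)$, all of them satisfy
$$\lambda|nL_j-L_+|\lesssim(\lambda n\log H)^{1/2}\asymp n^{-\alpha}.$$

On this event, derivatives of $\phi\bar z/(1+\bar z)$ of order $i\le\lceil s\rceil$ are $O\{n^{-\alpha}(kn)^{i/d}\}$ in the original coordinates. Its $\|\cdot\|_s$ norm is therefore $O\{n^{-\alpha}(kn)^\alpha\}=O(k^\alpha)$. On each cube, both $\bar u/(1+\bar z)$ and $\bar y/(1+\bar z)$ equal
$$\pm\epsilon\lambda\{\phi-\phi\bar z/(1+\bar z)\}.$$
Their norms are $O(\epsilon\lambda k^\alpha)=O(\epsilon)$, so (S6) holds.

*Separation.* Since $\mathbb E_{\Gamma_+}Z=0$,
$$(\mathbb E_{\Gamma_+}-\mathbb E_{\Gamma_-})\frac1{D+\epsilon\lambda Z}=\mathbb E_{\Gamma_+}\frac{\epsilon^2\lambda^2Z^2}{D^2(D+\epsilon\lambda Z)}\ge0.$$
On the event above, the denominator is bounded. Also $\mathbb E_{\Gamma_+}Z^2=(n-1)\omega^2$, and $\int\phi^2\omega^2$ has a positive limit as $n\to\infty$. Hence (S7) is at least a constant times
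$$\lambda^3n\asymp\lambda^{(2+6\alpha)/(1+2\alpha)}(\log H)^{-1/(1+2\alpha)}.$$
Substitute $\lambda\asymp m^{-\alpha/(1+\alpha)}$ and apply Lemma 5. ∎

### S1.4 Proofs of the main results

*Proof of Theorems 1 and 2.* Lemmas 6–8 give the lower bounds.

For the upper bounds, averaging over fold orderings preserves the bias and does not increase the variance. Let $\hat\Theta$ be the difference between the two arms' averaged estimators. Since $\bar n\ge1$ and $\hat\psi$ is clipped, considering separately $\bar\nu1\ge1/2$ and $\bar\nu1<1/2$ gives
$$|\hat\psi-\Psi|\lesssim|\hat\Theta-\bar n\Psi|+|\bar\nu1-\bar n|.$$
By (S3) and Lemmas 2–4, the risk is at most a constant times $m^{-1/2}$ plus the bias. Choose the partitions as follows.

- For $q=1,2$, use the jackknife with $k\asymp H^{q/(q+2\alpha)}$. The bias is $O\{k^{-2\alpha}+(k/H)^q\}=O(m^{-\gamma_q})$.
- For $q\ge3$, use the swap estimator with $k\asymp H^{\gamma_q/(2\alpha)}$. This exponent lies strictly between $1/(1+\alpha)$ and $1$. Both terms in Lemma 3 have order $m^{-\gamma_q}$.
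- For $q\ge q_*$, use the determinant estimator with $k_2\asymp H$. The bias is $O(m^{-2\alpha}+m^{-1}\log m)$.
- Under Condition 2, use the jackknife with $k=K$. The bias is $O\{(K/m)^q\}$.

Finally, $\gamma_q\ge1/2$ is equivalent to $\alpha\ge1/2$ for $q=1$, to $\alpha\ge1/3$ for $q=2$, and to $10\alpha^2+\alpha-1\ge0$ for $q=3$. ∎

*Proof of Corollary 1.* Use the same choices, except that $k_2\asymp H/\log H$ for the determinant estimator. In each case the bias is $o(m^{-1/2})$ and the estimator is linearizable. Averaging over fold orderings turns its linear part into $\bar\nu\varphi_1$. Hence $\hat\Theta=\bar\nu\varphi_0+o_p(m^{-1/2})$. Since $\bar\nu1=\bar n+o_p(1)$, clipping is inactive with probability tending to one, and the first assertion follows.

On a regular sample, $\|\hat\varphi-\varphi_0\|_\infty=o(1)$ by (S1). Replacing $\varphi_0$ by $\hat\varphi$ therefore changes the $z_{hv}$ by $o_p(1/m)$, uniformly in $h$ and $v$. The standard error is a seminorm of $(z_{hv})$, bounded by $\sqrt2$ times the Euclidean norm. It therefore changes by $o_p(m^{-1/2})$. ∎
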